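\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\ob}{\bar\omega}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\rf}[1]{\smallskip\noindent\textsc{#1}}

\begin{document}

\begin{center}
{\LARGE\textsc{sharp limits on carrying fixed-sample asymptotics over to the ACD(1,1) model}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
Abstract
\end{center}

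Cavaliere, Mikosch, Rahbek and Vilandt (2023) point out that limit theorems for a deterministic number $n$ of durations need not hold for the random number $n(T)$ observed in $[0,T]$. They justify this step for the QMLE of the autoregressive conditional duration (ACD) model when the mean duration is finite. We determine how far it can be justified for general statistics, in the stationary ACD(1,1) model with their assumptions on the i.i.d.\ innovations. For scale-invariant statistics, all $o_p(1)$ statements carry over if and only if the durations have finite \emph{variance} and the innovations have finite Fisher information for scale. In that case every equivariant estimator with a martingale expansion keeps its normal limit. Otherwise, any estimator can be made inconsistent at $n(T)$ by changing it on scale-invariant events which, for deterministic $n$, are negligible under every stationary ergodic law. When the mean is finite, we compute the limiting worst-case size at $n(T)$ of invariant tests which have a given level for each $n$. It equals one if either condition fails. A finite mean turns out to be necessary and sufficient for a weaker property, namely transfer on average over $T$.

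\section{Introduction}

\textsc{The ACD model} of Engle and Russell (1998) describes the durations $x_i=t_i-t_{i-1}$ between event times $0=t_0<t_1<\cdots$ by
\begin{equation}
x_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega+\alpha x_{i-1}+\beta\psi_{i-1},\label{model}
\end{equation}
with positive i.i.d.\ innovations of mean one and parameter $\theta=(\omega,\alpha,\beta)'$. Since $x_i$ behaves like a squared GARCH(1,1) return, a large body of theory is available for statistics $Y_n$ computed from $X_n=(x_1,\ldots,x_n)$ with $n$ deterministic. In practice the window $[0,T]$ is fixed instead, and one computes $Y_{n(T)}$, where $n(T)=\max\{n:t_n\le T\}$.

Cavaliere, Mikosch, Rahbek and Vilandt (2023, CMRV henceforth) observe that the passage from $n$ to $n(T)$ needs an argument. They supply one for the exponential quasi maximum likelihood estimator (QMLE) under $\mu=\E[x_i]<\infty$. Its price is that the results for deterministic $n$ must be strengthened: their Lemma 2.1 asks for a functional central limit theorem (CLT) for the score and for almost sure convergence of the Hessian. Subsequent work has concentrated on $\mu=\infty$. Cavaliere et al.\ (2024, 2025, 2026) obtain slower rates and mixed normal limits for the QMLE, and Striaukas and Roth (2026) treat LASSO-based estimators. These papers also deal with particular estimators, which they control along the whole sequence of sample sizes.

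Much of the existing theory does not come with such control. A typical result, for instance on the semiparametric estimators of Drost and Klaassen (1997) and Drost and Werker (2004), is an expansion with a remainder that is $o_p(1)$ for deterministic $n$. The question is therefore whether, for events $A_n$ determined by $X_n$,
\begin{equation}
\PP(A_n)\to0\quad\text{implies}\quad\PP(A_{n(T)})\to0.\label{transfer}
\end{equation}
For arbitrary random indices this is well known to be false (Gut, 2009, Chapter 1), and the condition of Anscombe (1952) is needed if a limit law is to survive all asymptotically deterministic indices (Aldous, 1978). These facts leave open what happens for the one index that the model generates.

In this note we settle the matter for the stationary model, under the assumptions of CMRV on the innovations. For unrestricted events, (\ref{transfer}) always fails, so neither strengthening in the lemma of CMRV can be dropped. It holds on average over $T$ exactly when $\mu<\infty$. Most statistics in use, however, do not depend on whether time is measured in seconds or in minutes. For events with this invariance we show that (\ref{transfer}) holds if and only if
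\begin{equation}
K=J\,\mathrm{Var}(\varepsilon_i)\,\E[\psi_i^2]\,\E[\psi_i^{-2}]<\infty,\label{K}
\end{equation}
where $J$ is the Fisher information for scale of the innovations. The moment that decides the question is thus the variance of the durations. For $\mu<\infty$ we also find the exact limit of the largest size that an invariant fixed-sample test can have at $n(T)$.

The positive half has a classical ancestor. For i.i.d.\ gamma durations, which correspond to $K=1$, invariant statistics are exactly independent of $t_n$ (Lukacs, 1955). We combine an asymptotic form of this independence with smoothing in $T$. The use of equicontinuity to pass from joint to conditional limits is familiar from Sweeting (1989), and the resulting statement has the form of Le Cam's third lemma. The negative half rests on a simple observation. When $K=\infty$, the scale of the process can be estimated far more accurately than $t_n$ can be predicted. An invariant statistic can then recognize that $t_n$ is close to $T$, which is rare for deterministic $n$ and typical at $n(T)$.

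\section{Main results}

The following assumption is in force throughout. Its first part is condition (i) in Theorem 2.1 of CMRV.

\medskip\noindent\textsc{Assumption A.} \emph{The $\varepsilon_i$ are positive and i.i.d., with mean one, variance $\sigma^2<\infty$, and a density $f$ bounded away from zero on compact subsets of $(0,\infty)$. Moreover $\omega,\alpha,\beta>0$, $\E[\log(\alpha\varepsilon_i+\beta)]<0$, and $\{x_i\}_{i\in\mathbb Z}$ is the stationary solution of (\ref{model}).}

\medskip
Recall that $\mu<\infty$ if and only if $\alpha+\beta<1$, and that $\E[x_i^2]<\infty$ if and only if $(\alpha+\beta)^2+\alpha^2\sigma^2<1$ (Nelson, 1990). Let $g$ be the density of $\log\varepsilon_i$. Put $J=\int (g')^2/g$ if $g$ has an absolutely continuous version, and $J=\infty$ otherwise. As $\psi_i\ge\omega$, the constant $K$ in (\ref{K}) is finite if and only if both $J$ and $\E[x_i^2]$ are.

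A statistic is \emph{invariant} if $Y_n(cX_n)=Y_n(X_n)$ for all $c>0$, and an event is invariant if its indicator is. An estimator $\hat\theta_n=(\hat\omega_n,\hat\alpha_n,\hat\beta_n)'$ is \emph{equivariant} if replacing $X_n$ by $cX_n$ turns it into $(c\hat\omega_n,\hat\alpha_n,\hat\beta_n)'$. A \emph{test} $\tau$ is a sequence of statistics $\tau_n(X_n)\in[0,1]$, with $\tau_0=0$. No relation between different sample sizes is assumed. When $\mu<\infty$ we write
\[
m=T/\mu,\qquad z_n=(m-n)/\sqrt m,\qquad Z_n=\sqrt n\log\frac{t_n}{n\mu}.
\]
Finally, $\ob=\omega/(1-\beta)$ and $I=J\,\E[(\ob/\psi_i)^2]$, while $\phi$ is the standard normal density and $\xi$ a standard normal variable independent of $\psi_1$.

We start with a general lemma comparing the two ways of sampling. All proofs are in the appendix.

\begin{lemma}\label{main lemma}
Let Assumption A hold and $K<\infty$.

\noindent(i) There are variables $W_n$ with $(\psi_{n+1},W_n)\dto(\psi_1,\sqrt{K-1}\,\xi)$, where the pair on the left differs from an invariant statistic by $o_p(1)$, such that the following holds. With
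\[
\Lambda_n(z)=\frac{\psi_{n+1}}{\mu}\,\sqrt I\,\phi\big(\sqrt I z-W_n\big),
\]
for every $M>0$ and uniformly over invariant tests, as $T\to\infty$,
\begin{equation}
\E\big[\tau_{n(T)}\1\{|z_{n(T)}|\le M\}\big]=m^{-1/2}\sum_{n:|z_n|\le M}\E[\tau_n\Lambda_n(z_n)]+o(1).\label{density}
\end{equation}
(ii) If $Y_n\in\mathbb R^k$ is invariant and $(Y_n,Z_n,\psi_{n+1})\dto(Y,Z,\psi)$, then for bounded continuous $F$,
\[
\E[F(Y_{n(T)},Z_{n(T)})]\to\E[F(Y,Z)\,\psi]/\mu .
\]
\end{lemma}

The factor $\psi_{n+1}/\mu$ is the inspection paradox: the window tends to close during a long duration. The Gaussian factor appears because $n(T)$ reveals the mean of the sample, which is correlated with invariant statistics. By (\ref{density}) there is no further distortion.

Our main theorem shows that $K<\infty$ is exactly the condition under which fixed-sample theory can be quoted without further work.

\begin{theorem}\label{thm transfer}
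Let Assumption A hold.

\noindent(i) If $K<\infty$, then (\ref{transfer}) holds for all invariant events. Moreover, let $\hat\theta_n$ be any equivariant estimator such that, for deterministic $n$,
\[
\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{i=1}^n\zeta_i+o_p(1),
\]
where $\zeta_i=\zeta(\varepsilon_i,\varepsilon_{i-1},\ldots)$ has mean zero given $\{\varepsilon_j\}_{j<i}$ and finite covariance matrix $\Sigma$. Then $\sqrt T(\hat\theta_{n(T)}-\theta)\dto N(0,\mu\Sigma)$.

\noindent(ii) If $K=\infty$, there are invariant events $A_n$ and horizons $T_k\to\infty$ such that $\PP(A_{n(T_k)})\to1$, although $\PP'(A_n)\to0$ under every stationary ergodic law $\PP'$ of positive durations.
\end{theorem}

In case (ii), take any estimator and replace $\hat\alpha_n$ by the constant $\alpha+1$ on $A_n$. This preserves equivariance. It also preserves weak consistency and limit laws for deterministic $n$, in every stationary ergodic model. Yet the new estimator is inconsistent at $n(T)$.

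Next we measure the distortion. For $0<a<1$ let
\[
S_T(a)=\sup\big\{\E[\tau_{n(T)}]:\ \tau\text{ is an invariant test and }\E[\tau_n]\le a\text{ for all }n\big\}.
\]

\begin{theorem}\label{thm size}
Let Assumption A hold, with $\alpha+\beta<1$, and let $T\to\infty$.

\noindent(i) If $K<\infty$, then
\[
S_T(a)\to S(a)=\int_{-\infty}^{\infty}\int_{1-a}^1q_z(p)\,dp\,dz,
\]
where $q_z$ is the quantile function of $(\psi_1/\mu)\,\phi(z-\sqrt{K-1}\,\xi)$. Here $a<S(a)<1$, and $S(a)\to0$ as $a\to0$.

\noindent(ii) If $K=\infty$, then $S_T(a)\to1$ for every $a\in(0,1)$.

\noindent(iii) If $J<\infty$ and $\E[(\alpha\varepsilon_i+\beta)^\kappa]=1$ for some $\kappa\in(1,2)$, then
\[
S_T(a_T)\to\begin{cases}0&\text{if }\ T^{1/\kappa-1/2}a_T\to0,\\ 1&\text{if }\ T^{1/\kappa-1/2}a_T\to\infty.\end{cases}
\]
\end{theorem}

Part (iii) says how much must be added to a fixed-sample proof when the durations have tail index $\kappa\in(1,2)$. It suffices that the invariant exceptional events have probability $o(n^{1/2-1/\kappa})$, and this exponent is best possible.

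The last theorem identifies what a finite mean delivers by itself.

\begin{theorem}\label{thm mean}
Let Assumption A hold.

\noindent(i) If $\alpha+\beta<1$, then $T^{-1}\int_0^T\PP(A_{n(t)})\,dt\to0$ for all events $A_n\in\sigma(X_n)$ with $\PP(A_n)\to0$. Nevertheless, some such events satisfy $\PP(A_{n(T_k)})\to1$ along $T_k=4^k$.

\noindent(ii) If $\alpha+\beta\ge1$, there are invariant events with $\PP(A_n)\to0$ and $T^{-1}\int_0^T\PP(A_{n(t)})\,dt\to1$.
\end{theorem}

\begin{remark}\normalfont
For exponential innovations $J=\sigma^2=1$, and $K<\infty$ means $(\alpha+\beta)^2+\alpha^2<1$. Thus $(\alpha,\beta)=(0.15,0.84)$ satisfies the conditions of CMRV, while the worst-case size of an invariant $5\%$ test tends to one. The same happens for all $\alpha+\beta<1$ if $f$ has a jump in $(0,\infty)$. These are worst cases, built for a given law, and they do not contradict the theorem of CMRV on the QMLE.
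\end{remark}

\begin{remark}\normalfont
In the setting of Theorem 2.1 of CMRV, let $L_n(\vartheta)$ be the exponential log-likelihood and $\Omega_I$ the limit of $-n^{-1}\partial^2L_n(\theta)$. Take the events in the second assertion of Theorem \ref{thm mean}(i), and consider the criteria
\[
L_n(\vartheta)+\1_{A_n}(\vartheta-\theta)'\partial L_n(\theta),\qquad
L_n(\vartheta)-\1_{A_n}\tfrac n2(\vartheta-\theta)'\Omega_I(\vartheta-\theta).
\]
The first satisfies the conditions of their Lemma 2.1, with the ordinary CLT in place of the functional one in (C.1). The second satisfies them with convergence in probability in (C.2). Along $T_k$, the limiting covariance of the local maximizer is that of the QMLE multiplied by $4$ and by $1/4$, respectively. This follows by applying their lemma with $\1_{A_n}$ replaced by $1$. Hence neither condition can be relaxed in this way.
\end{remark}

\section*{References}

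\rf{Aldous, D.J.} (1978) Weak convergence of randomly indexed sequences of random variables. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 83:117--126.

\rf{Anscombe, F.J.} (1952) Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607.

\rf{Baccelli, F. and Br\'emaud, P.} (2003) \emph{Elements of Queueing Theory}, 2nd ed. Springer, Berlin.

\rf{Bobkov, S.G. and Chistyakov, G.P.} (2015) On concentration functions of random variables. \emph{Journal of Theoretical Probability}, 28:976--988.

\rf{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2023) Asymptotics for the generalized autoregressive conditional duration model. arXiv:2307.01779.

\rf{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2024) Tail behavior of ACD models and consequences for likelihood-based estimation. \emph{Journal of Econometrics}, 238:105613.

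\rf{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025) A comment on: ``Autoregressive conditional duration: a new model for irregularly spaced transaction data''. \emph{Econometrica}, 93:719--729.

\rf{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2026) Beyond the mean: limit theory and tests for infinite-mean autoregressive conditional durations. arXiv:2505.06190.

\rf{Drost, F.C. and Klaassen, C.A.J.} (1997) Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics}, 81:193--221.

\rf{Drost, F.C. and Werker, B.J.M.} (2004) Semiparametric duration models. \emph{Journal of Business and Economic Statistics}, 22:40--50.

\rf{Engle, R.F. and Russell, J.R.} (1998) Autoregressive conditional duration: a new model for irregularly spaced transaction data. \emph{Econometrica}, 66:1127--1162.

\rf{Goldie, C.M.} (1991) Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability}, 1:126--166.

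\rf{Gut, A.} (2009) \emph{Stopped Random Walks: Limit Theorems and Applications}. Springer, NY.

\rf{Huber, P.J.} (1981) \emph{Robust Statistics}. Wiley, NY.

\rf{Lukacs, E.} (1955) A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\rf{Nelson, D.B.} (1990) Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory}, 6:318--334.

\rf{Nummelin, E.} (1978) A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43:309--318.

\rf{Striaukas, J. and Roth, J.G.} (2026) Inference for sparse autoregressive conditional duration models with possibly infinite mean. arXiv:2612.44858.

\rf{Sweeting, T.J.} (1989) On conditional weak convergence. \emph{Journal of Theoretical Probability}, 2:461--474.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Auxiliary results}

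We write $\eta_i=\log\varepsilon_i$, and $C$ for finite constants depending only on the model. For $i\ge1$, iteration of (\ref{model}) gives
\begin{equation}
\psi_i=\omega_i+r_i,\qquad r_i=\alpha\sum_{j=1}^{i-1}\beta^{i-1-j}x_j,\qquad \omega_i=\ob+\beta^{i-1}(\psi_1-\ob)\in[\ob,\psi_1].\label{split}
\end{equation}
If $\alpha+\beta<1$, then $\mu=\omega/(1-\alpha-\beta)$, and summing (\ref{model}) gives
\begin{equation}
\frac{t_n-n\mu}{\mu}=\sum_{i=1}^n\frac{\psi_i}{\ob}(\varepsilon_i-1)+\frac{\psi_1-\psi_{n+1}}{\omega}.\label{mart}
\end{equation}
In that case also $n(T)/m\to1$ a.s., by the ergodic theorem.

Whenever $\kappa$ appears, it lies in $(1,2)$ and $\E[A^\kappa]=1$, where $A=\alpha\varepsilon_1+\beta$. Then $\log A$ is non-arithmetic and $\E[A^\kappa\log^+A]<\infty$. Under these conditions the Kesten--Goldie theorem (Goldie, 1991, Theorem 4.1) states that
\begin{equation}
y^\kappa\,\PP(\psi_1>y)\text{ has a finite positive limit as }y\to\infty.\label{kesten}
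\end{equation}

\begin{lemma}\label{lem palm}
If $\mu<\infty$, there is a function $\pi(y)\to0$, $y\to\infty$, such that for all $T>0$ and $\ell\ge1$,
\[
\PP(T-t_{n(T)}>y)\le\pi(y),\qquad\PP\big(\#\{n:|t_n-T|\le\ell\}>y\ell\big)\le\pi(y).
\]
\end{lemma}

\noindent\emph{Proof.} Define $t_n$ for all $n\in\mathbb Z$. By the Palm inversion formula (Baccelli and Br\'emaud, 2003, Chapter 1), $\mu^{-1}\E\int_0^{x_0}\1\{\{t_n+s\}_{n\in\mathbb Z}\in\cdot\,\}\,ds$ is the law of a translation invariant point process with intensity $1/\mu$. Under it, an interval of length $y$ is empty with probability $\E[(x_0-y)^+]/\mu$. Keeping only $s\le1$ in the integral, we obtain
\begin{align*}
\E\big[(x_0\wedge1)\1\{T-t_{n(T)}>y+1\}\big]&\le\E[(x_0-y)^+],\\
\E\big[(x_0\wedge1)\,\#\{n:|t_n-T|\le\ell\}\big]&\le2\ell+1.
\end{align*}
Now apply Markov's inequality on $\{x_0\ge\delta\}$, and note that $\PP(x_0<\delta)\to0$ as $\delta\to0$.\qed

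\begin{lemma}\label{lem spread}
Let $\mu<\infty$ and $\rho_n=\sup_y\PP(y\le t_n\le y+1)$. Then $\rho_n=O(n^{-1/2})$. If $\E[\psi_1^2]=\infty$, then $\rho_n=o(n^{-1/2})$. If $\kappa\in(1,2)$ exists, then $\rho_n=O(n^{-1/\kappa})$.
\end{lemma}

\noindent\emph{Proof.} Given $\psi_{2j-1}=y\ge\omega$, the pair $(V_j,V_j')=(\psi_{2j},\psi_{2j+1})/y$ has density
\[
\frac1{\alpha^2v}\,f\Big(\frac{v-\omega/y-\beta}{\alpha}\Big)f\Big(\frac{v'-\omega/y-\beta v}{\alpha v}\Big).
\]
On $[3,4]\times[10,11]$ both arguments of $f$ lie in $[1/\alpha,4/\alpha]$, so there the density is at least some $p\in(0,1)$ not depending on $y$. As in Nummelin (1978), we may generate the Markov chain $\{\psi_i\}$ two steps at a time with the help of Bernoulli($p$) variables $\chi_j$, each independent of the past. If $\chi_j=1$, then $(V_j,V_j')$ is uniform on the square. Otherwise it is drawn from the residual law.

Let $k=\lfloor n/2\rfloor$. Condition on all $\chi_j$, and on all $\psi_i$ except the $\psi_{2j}$ with $j\le k$ and $\chi_j=1$. The corresponding $V_j$ remain independent and uniform on $[3,4]$. Since
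\[
\alpha t_n=(1-\beta)\sum_{i=2}^n\psi_i+\psi_{n+1}-\beta\psi_1-n\omega,
\]
$t_n$ is conditionally a constant plus $\alpha^{-1}(1-\beta)\sum_{j\le k}\chi_j\psi_{2j-1}V_j$. A sum of independent uniform variables has a log-concave density, and such a density is at most the reciprocal of its standard deviation (Bobkov and Chistyakov, 2015). Hence
\begin{equation}
\rho_n\le C\,\E[1\wedge R_k^{-1/2}],\qquad R_k=\sum_{j\le k}\chi_j\psi_{2j-1}^2.\label{rho}
\end{equation}
Outside an event of exponentially small probability, $R_k\ge\omega^2pk/2$. This gives the first claim. For each $L$, the ergodic theorem and the weak law for bounded martingale differences give $k^{-1}\sum_{j\le k}\chi_j(\psi_{2j-1}^2\wedge L)\pto p\,\E[\psi_1^2\wedge L]$. If $\E[\psi_1^2]=\infty$, then $R_k/k\pto\infty$, and the second claim follows by bounded convergence.

For the third claim let $y\ge1$, $u(x)=1\wedge(x/y-1)^+$ and $\Gamma=\sum_{j\le k}u(\psi_{2j-1})$. By (\ref{kesten}), $\E[\Gamma]\ge ky^{-\kappa}/C$. Let $\{\psi_i'\}_{i\ge1}$ start from an independent copy of $\psi_1$ and use the same innovations. Then $\psi_{1+i}-\psi_{1+i}'=(\psi_1-\psi_1')\prod_{j=1}^i(\alpha\varepsilon_j+\beta)$, so for $i\ge0$,
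\begin{align*}
\mathrm{Cov}(u(\psi_1),u(\psi_{1+i}))&=\E\big[u(\psi_1)\{u(\psi_{1+i})-u(\psi'_{1+i})\}\big]\\
&\le(\alpha+\beta)^iy^{-1}\E[(\psi_1+\mu)\1\{\psi_1>y\}]\le C(\alpha+\beta)^iy^{-\kappa}.
\end{align*}
Thus $\mathrm{Var}(\Gamma)\le Cky^{-\kappa}$. If $R_k\le y^2$, then $\chi_j=0$ for all $j\le k$ with $\psi_{2j-1}>y$, and there are at least $\Gamma$ such $j$. By Chebyshev's inequality,
\[
\PP(R_k\le y^2)\le\PP(\Gamma\le\E[\Gamma]/2)+(1-p)^{\E[\Gamma]/2}\le Cy^\kappa/k.
\]
As $\kappa>1$, (\ref{rho}) yields $\rho_n\le C\int_0^1\{1\wedge(ks^\kappa)^{-1}\}\,ds\le Ck^{-1/\kappa}$.\qed

\begin{lemma}\label{lem scale}
Let $\mu<\infty$ and $J<\infty$. Put $s=-g'/g$ and $D_n=\sum_{i=1}^n(\omega_i/\psi_i)s(\eta_i)$. Then $\E[D_n^2]\le nJ$ and, for bounded measurable $F$ and real $u$,
\begin{equation}
\E[F(e^uX_n)]-\E[F(X_n)]=\int_0^u\E[F(e^vX_n)D_n]\,dv.\label{ibp}
\end{equation}
If $m\ge1$, $h>0$, $H=h\mu\sqrt m$, and $\tau$ is an invariant test with $\tau_n=0$ for $n>2m$, then
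\begin{equation}
\Big|\E[\tau_{n(T)}]-\frac1H\int_T^{T+H}\E[\tau_{n(t)}]\,dt\Big|\le Ch.\label{smooth}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The variable $s(\eta_i)$ has mean zero and variance $J$, and $\omega_i/\psi_i\le1$ is predictable. This bounds $\E[D_n^2]$. Given $\psi_1$, the log-durations $y=(y_1,\ldots,y_n)$ have density $g_n(y)=\prod_ig(y_i-\log(\omega_i+r_i))$. Let $\iota=(1,\ldots,1)$. Along the line $v\mapsto y-v\iota$, the argument of the $i$th factor is smooth, with derivative $-\omega_i/\psi_i<0$ evaluated at the current point. Since $g'=0$ a.e.\ on $\{g=0\}$, the chain rule for absolutely continuous functions gives
\[
g_n(y-u\iota)-g_n(y)=\int_0^u(g_nD_n)(y-v\iota)\,dv.
\]
Integrating against $F$, and then over $\psi_1$, proves (\ref{ibp}).

For (\ref{smooth}), write $\tau_{n(T)}=F(X_k)$ with $k=\lfloor2m\rfloor+1$. Invariance gives $F(e^{-u}X_k)=\tau_{n(e^uT)}$. If $e^uT\in[T,T+H]$, then $0\le u\le h/\sqrt m$, and by (\ref{ibp}) the two expectations differ by at most $u\sqrt{kJ}\le Ch$.\qed

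The next lemma provides the statistics with which we measure scale.

\begin{lemma}\label{lem G}
Let $w$ be a bounded smooth function with bounded first and second derivatives and $\E[w(\eta_1)]=0$. For $j\in\{0,1\}$ put $d_i=\ob/(\ob+r_i)$ and
\[
G_n(X_n)=n^{-1/2}\sum_{i=1}^nd_i^{\,j}\,w\Big(\log\frac{x_i}{\ob+r_i}\Big),\qquad\lambda=\E[(\ob/\psi_1)^{j+1}]\,\E[w'(\eta_1)].
\]
Then $G_n(X_n)=n^{-1/2}\sum_{i\le n}(\ob/\psi_i)^jw(\eta_i)+o_p(1)$ and, for every $L$,
\[
\sup_{|u|\le L}\big|G_n(e^{u/\sqrt n}X_n)-G_n(X_n)-\lambda u\big|\pto0.
\]
If $j=0$ and $w$ is increasing, then $v\mapsto G_n(e^vX_n)$ is increasing.
\end{lemma}

\noindent\emph{Proof.} When $X_n$ is replaced by $e^vX_n$, the argument of $w$ has derivative $d_i\in(0,1]$ in $v$, and $d_i$ has derivative $-d_i(1-d_i)$. The $i$th summand therefore has derivative $d_i^{j+1}w'-jd_i^{\,j}(1-d_i)w$ and a uniformly bounded second derivative. By (\ref{split}), replacing $\ob+r_i$ by $\psi_i$ changes the summand and its derivative at $v=0$ by at most a constant times $\beta^{i-1}\psi_1$, which is summable. By the ergodic theorem, the average of these derivatives tends to $\lambda$. Taylor's formula completes the proof.\qed

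\subsection{Proof of Lemma \ref{main lemma}}

We first find the limit of the relevant variables for deterministic $n$, and show that the score for scale is asymptotically independent of every invariant statistic. We then average over the horizon. Put $U_n=D_n/\sqrt{nI}$ and $W_n=\sqrt IZ_n-U_n$.

\step{Joint limit:} By (\ref{split}) and (\ref{mart}),
\[
Z_n=n^{-1/2}\sum_{i\le n}\frac{\psi_i}{\ob}(\varepsilon_i-1)+o_p(1),\qquad U_n=(nI)^{-1/2}\sum_{i\le n}\frac{\ob}{\psi_i}s(\eta_i)+o_p(1).
\]
By the CLT for stationary ergodic martingale differences, $(\sqrt IZ_n,U_n)$ has a centered normal limit with variances $K$ and $1$. Up to an $L^1$ error of at most $\mu(\alpha+\beta)^k$, the variable $\psi_{n+1}$ is a function of $\varepsilon_{n-k+1},\ldots,\varepsilon_n$. For fixed $k$ the last $k$ terms of the sums are negligible. Hence $\psi_{n+1}$ is asymptotically independent of $(Z_n,U_n)$. Also $z_{n(T)}=O_p(1)$, because $\{n(T)<n\}=\{t_n>T\}$.

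\step{Invariant approximations:} The vector $X_n^*=n\mu X_n/t_n=e^{-Z_n/\sqrt n}X_n$ is invariant. So is $\psi_{n+1}^*=\ob+n\mu r_{n+1}/t_n$, which equals $\psi_{n+1}+o_p(1)$. Given $\delta>0$, center a smooth compactly supported function to obtain $w$ with $\E[(w-s)^2(\eta_1)]\le\delta^2$, and apply Lemma \ref{lem G} with $j=1$:
\[
-G_n(X_n^*)=\lambda Z_n-G_n(X_n)+o_p(1).
\]
Integration by parts gives $\E[w'(\eta_1)]=\E[(ws)(\eta_1)]$, so $|\lambda-I|\le\delta\sqrt J$. Further, $G_n(X_n)-\sqrt IU_n$ is $o_p(1)$ plus a variable with second moment at most $\delta^2$. Letting $\delta\to0$ slowly enough with $n$, we obtain invariant statistics $W_n^*=-G_n(X_n^*)/\sqrt I=W_n+o_p(1)$.

\step{Independence:} Let $\tau$ be an invariant test, and suppose that $(\tau_n,\psi_{n+1},W_n,U_n)$ converges in law to $(\tau_\infty,\psi,W,U)$ along a subsequence. For real $t$ and bounded continuous $F_0$, apply (\ref{ibp}) to
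\[
F=F_0(\tau_n,\psi_{n+1}^*,W_n^*)\exp\{\mathrm it(\sqrt IZ_n-W_n^*)\}.
\]
Rescaling $X_n$ by $e^u$ adds $u\sqrt n$ to $Z_n$ and leaves the other arguments unchanged. Differentiation at $u=0$ therefore gives the Stein identity $\mathrm it\,\E[F]=\E[FU_n]$. As $U_n$ is bounded in $L^2$, we may pass to the limit. This shows that $\gamma(t)=\E[F_0(\tau_\infty,\psi,W)e^{\mathrm itU}]$ solves $\gamma'(t)=-t\gamma(t)$. Thus $U$ is standard normal and independent of $(\tau_\infty,\psi,W)$. In particular $\mathrm{Var}(W)=K-1$, which proves the first assertion in (i).

It also follows that, for fixed $h$ and $M$, uniformly in invariant $\tau_n$ and $|z|\le M$,
\begin{equation}
\E\Big[\tau_n\frac{\psi_{n+1}}\mu\1\{z<Z_n\le z+h\}\Big]-\int_z^{z+h}\E[\tau_n\Lambda_n(y)]\,dy\to0.\label{indep}
\end{equation}
Indeed, any sequence violating (\ref{indep}) has a subsequence along which $z$ converges and the above vector converges in law. Since $\{\psi_n\}$ is uniformly integrable and $\sqrt IZ_n=W_n+U_n$, the two terms then have the same limit.

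\step{Averaging over the horizon:} Fix $h$ and $M$, and let $\tau_n^M=\tau_n\1\{|z_n|\le M\}$. For large $T$, (\ref{smooth}) applies to $\tau^M$. We have $n(t)=n$ on $[t_n,t_{n+1})$, so
\[
\Big|\int_T^{T+H}\tau^M_{n(t)}\,dt-\sum_n\tau_n^Mx_{n+1}\1\{T<t_n\le T+H\}\Big|\le2\max_{i\le2m+1}x_i.
\]
The right side has mean $o(\sqrt m)$ because $\E[x_i^2]<\infty$. In the mean of the sum, $x_{n+1}$ may be replaced by $\psi_{n+1}$. Uniformly for $|z_n|\le M$, the event $T<t_n\le T+H$ has the form $z_n+o(1)<Z_n\le z_n+h+o(1)$, and $Z_n$ has a continuous limit law. Consequently, uniformly over invariant tests,
\begin{equation}
\Big|\E[\tau^M_{n(T)}]-\frac1{h\sqrt m}\sum_{|z_n|\le M}\E\Big[\tau_n\frac{\psi_{n+1}}\mu\1\{z_n<Z_n\le z_n+h\}\Big]\Big|\le Ch+o(1).\label{window}
\end{equation}

\step{Establishing (i) and (ii):} Insert (\ref{indep}) into (\ref{window}) and use $\E|\Lambda_n(y)-\Lambda_n(z)|\le C|y-z|$. The error in (\ref{density}) is then at most $C(1+M)h+o(1)$. As $h$ is arbitrary, (i) follows.

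For (ii) it suffices to consider Lipschitz $F$ with values in $[0,1]$. Since $z_n$ is deterministic, $\tau_n=F(Y_n,z_n)$ is invariant. By dominated convergence, the normalized sum in (\ref{window}) tends to
\[
\E\Big[\frac\psi\mu\,\frac1h\int_{Z-h}^ZF(Y,z)\1\{|z|\le M\}\,dz\Big].
\]
Letting $h\to0$ and then $M\to\infty$ gives $\E[F(Y_{n(T)},z_{n(T)})]\to\E[F(Y,Z)\psi]/\mu$. Finally, $Z_{n(T)}-z_{n(T)}\pto0$ by Lemma \ref{lem palm}.\qed

\subsection{Proof of Theorem \ref{thm size}}

\step{Part (i):} Let $v_n(z)$ be the supremum of $\E[\tau_n\Lambda_n(z)]$ over invariant $\tau_n$ with $\E[\tau_n]\le a$. The variables $\Lambda_n(z)$ are uniformly integrable and converge in law to a positive variable $\Lambda$. Its law is continuous, because $\psi_1$ has a density. Choose $c$ with $\PP(\Lambda>c)=a$. Then
\[
v_n(z)\le ca+\E[(\Lambda_n(z)-c)^+]\to\E[\Lambda\1\{\Lambda>c\}]=\sqrt I\int_{1-a}^1q_{\sqrt Iz}(p)\,dp=:v(z).
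\]
Conversely, define $\Lambda_n^*(z)$ using $(\psi_{n+1}^*,W_n^*)$, and choose $c'$ with $\PP(\Lambda>c')=a'<a$. The invariant test $\tau_n=\1\{\Lambda_n^*(z)>c'\}$ has level $a$ for large $n$, and $\E[\tau_n\Lambda_n(z)]\to\E[\Lambda\1\{\Lambda>c'\}]$. Letting $a'\uparrow a$ shows that $v_n(z)\to v(z)$. The convergence is locally uniform, as the $v_n$ share a Lipschitz constant.

The constraints for different $n$ are separate. Hence the supremum of the right side of (\ref{density}) tends to $\int_{-M}^Mv(z)\,dz$. Since $z_{n(T)}=O_p(1)$, letting $M\to\infty$ gives $S_T(a)\to S(a)$. The properties of $S$ hold because each $q_z$ is positive and strictly increasing on $(0,1)$, and $\int\int_0^1q_z(p)\,dp\,dz=1$.

\step{A general lower bound:} Let $N=\lfloor m/2\rfloor$ and $B>0$. Take $G_N$ from Lemma \ref{lem G} with $j=0$, $\E[w^2(\eta_1)]=1$ and $\lambda>0$. Define the invariant events
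\[
E_n=\{|G_N(TX_N/t_n)|\le B\},\qquad N\le n\le2m,
\]
and $E_n=\emptyset$ for other $n$. Here $TX_N/t_n=e^{u_n/\sqrt N}X_N$ with $u_n=\sqrt N\log(T/t_n)$. By Lemma \ref{lem palm}, $u_{n(T)}\pto0$. As $G_N(X_N)\dto N(0,1)$, Lemma \ref{lem G} gives $\PP(E_{n(T)})\ge1-B^{-2}-o(1)$.

We thin these events to obtain level $a$. Let $\nu=\sum_n\1_{E_n}$ and, for $\ell>0$, let $E_n'=E_n\cap\{\sum_{k\le n}\1_{E_k}\le\ell\sqrt m\}$. This is an invariant event determined by $X_n$. Put $\tau_n=\1_{E_n'}$ if $\PP(E_n')\le a$, and $\tau_n=0$ otherwise. Since $\sum_n\1_{E_n'}\le\ell\sqrt m$, at most $\ell\sqrt m/a$ indices have $\PP(E_n')>a$. For each of them and each integer $b\ge1$,
\[
\PP(n(T)=n,\ T-t_{n(T)}\le b)\le\PP(T-b\le t_n\le T)\le b\rho_n.
\]
With $\bar\rho=\max_{N\le n\le2m}\rho_n$, we conclude that
\begin{equation}
S_T(a)\ge\E[\tau_{n(T)}]\ge\PP(E_{n(T)})-\PP(\nu>\ell\sqrt m)-\pi(b)-b\ell\sqrt m\,\bar\rho/a.\label{lower}
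\end{equation}

\step{Part (ii) for infinite variance, and the limit one in (iii):} Let $w$ be the arctangent, centered and standardized, and let $L=(2B+1)/\lambda$. By Lemma \ref{lem G}, with probability at least $1-B^{-2}-o(1)$,
\[
G_N(e^{-L/\sqrt N}X_N)<-B\quad\text{and}\quad G_N(e^{L/\sqrt N}X_N)>B.
\]
On this event, by monotonicity, $E_n$ can occur only if $|u_n|\le L$. For large $T$ this forces $|t_n-T|\le2L\mu\sqrt m$. Lemma \ref{lem palm} yields
\begin{equation}
\PP(\nu>\ell\sqrt m)\le B^{-2}+\pi\big(\ell/(2L\mu)\big)+o(1).\label{count}
\end{equation}
By Lemma \ref{lem spread}, the last term of (\ref{lower}) tends to zero if $\E[\psi_1^2]=\infty$ and $a$ is fixed. It also does so if $a=a_T$ and $T^{1/\kappa-1/2}a_T\to\infty$. Taking $B$ and $b$ large, and then $\ell$ large, proves both claims.

\step{Part (ii) for finite variance and $J=\infty$:} In this case $\lambda$ can be made arbitrarily large, as in Huber (1981, Chapter 4). For otherwise $w\mapsto\int w'g$ would be bounded in the norm of $L^2(g)$ on smooth compactly supported functions. It would then be represented by some $s\in L^2(g)$, so that $g$ would have the integrable weak derivative $-sg$, and $J$ would be finite.

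Now $w$ need not be monotone, so we also set $E_n=\emptyset$ for $|z_n|>M$. This lowers $\PP(E_{n(T)})$ by at most $\PP(|z_{n(T)}|>M)$. By (\ref{mart}), $t_n-n\mu=O_p(\sqrt n)$. As $t_n$ is increasing, both $z_{n(T)}$ and $\max_{|z_n|\le M}|u_n|$ are $O_p(1)$. The expansion in Lemma \ref{lem G} therefore applies to all these $u_n$ simultaneously. With probability at least $1-B^{-2}-o(1)$, the event $E_n$ again occurs only if $|u_n|\le L=(2B+1)/\lambda$, and (\ref{count}) remains valid.

Choose $M$, $B$ and $b$ large. Next choose $\ell$ so small that the last term of (\ref{lower}) is small, using $\sqrt m\bar\rho\le C$. Finally choose $w$ so that $\ell/L$ is large. This gives $S_T(a)\to1$.

\step{The limit zero in (iii):} Let $y=Bn^{1/\kappa}$. By (\ref{kesten}), $\PP(\max_{i\le n}\psi_i>y)\le CB^{-\kappa}$, and the martingale $\sum_{i\le n}\psi_i\1\{\psi_i\le y\}(\varepsilon_i-1)$ has variance at most $CB^{2-\kappa}n^{2/\kappa}$. Thus (\ref{mart}) gives $t_n-n\mu=O_p(n^{1/\kappa})$, and so $n(T)-m=O_p(m^{1/\kappa})$.

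Let $\tau$ be invariant with level $a_T$, and apply (\ref{smooth}) to $\tau_n\1\{|n-m|\le Mm^{1/\kappa}\}$. For each $n$, the set of $t$ with $n(t)=n$ and $t-t_{n(t)}\le b$ has length at most $b$. By Lemma \ref{lem palm}, for large $T$,
\[
\E[\tau_{n(T)}]\le\PP(|n(T)-m|>Mm^{1/\kappa})+Ch+\pi(b)+\frac{b(2Mm^{1/\kappa}+1)a_T}{h\mu\sqrt m}.
\]
The last term tends to zero if $T^{1/\kappa-1/2}a_T\to0$. The others are small for large $M$ and $b$ and small $h$.\qed

\subsection{Proof of Theorem \ref{thm mean}}

\step{Part (i):} As $\{x_n\}$ is uniformly integrable,
\[
\frac1T\int_0^T\PP(A_{n(t)})\,dt\le\PP(n(T)>2m)+\frac1T\sum_{n\le2m}\E[x_{n+1}\1_{A_n}]\to0.
\]
For the example, let $A_n=\{T_k-k\le t_n\le T_k\}$ when $T_k/2\le n\mu<2T_k$, $k\ge1$, and $A_n=\emptyset$ for the remaining $n$. Lemma \ref{lem spread} gives $\PP(A_n)\le k\rho_n\le Ck2^{-k}$, while Lemma \ref{lem palm} gives $\PP(A_{n(T_k)})\to1$.

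\step{Part (ii):} We use the following fact: if $Y_n\to0$ a.s., then $c_nY_n\to0$ a.s.\ for some deterministic $c_n\uparrow\infty$. To see this, choose increasing $n_k$ with $\PP(\sup_{n\ge n_k}|Y_n|>k^{-2})\le2^{-k}$, put $c_n=k$ for $n_k\le n<n_{k+1}$, and apply the Borel--Cantelli lemma.

Since $\mu=\infty$, we have $n/t_n\to0$ a.s. Choose $c_n\uparrow\infty$ with $nc_n/t_n\to0$ a.s., and let $A_n=\{r_{n+1}>c_nx_1\}$. These events are invariant, and $\PP(A_n)\le\PP(\psi_{n+1}>c_nx_1)\to0$. Outside $A_n$, (\ref{split}) gives $\psi_{n+1}\le\psi_1+c_nx_1$. Therefore
\[
\int_0^T(1-\1_{A_{n(t)}})\,dt\le(\psi_1+c_{n(T)}x_1)\sum_{i=1}^{n(T)+1}\varepsilon_i=o(t_{n(T)})\quad\text{a.s.}
\]
As $t_{n(T)}\le T$, the claim follows by bounded convergence.\qed

\subsection{Proof of Theorem \ref{thm transfer}}

\step{Part (i):} Lemma \ref{main lemma}(ii) with $Y_n=\1_{A_n}$ gives (\ref{transfer}). For the estimator, let $Y_n=\sqrt n(\hat\theta_n(X_n^*)-\theta)$, which is invariant. By equivariance, its last two coordinates are those of $\sqrt n(\hat\theta_n-\theta)$, and
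\[
\hat\omega_n=e^{Z_n/\sqrt n}\,(\omega+Y_{n,1}/\sqrt n).
\]
The martingale CLT shows that $(Y_n,Z_n)\dto(Y,Z)$, where $Y+(\omega Z,0,0)'$ is $N(0,\Sigma)$. As in the first step of the proof of Lemma \ref{main lemma}, $\psi_{n+1}$ is asymptotically independent of $(Y_n,Z_n)$. By part (ii) of that lemma, $(Y_{n(T)},Z_{n(T)})\dto(Y,Z)$. The last display now gives $\sqrt{n(T)}(\hat\theta_{n(T)}-\theta)\dto N(0,\Sigma)$, and $T/n(T)\to\mu$ a.s.

\step{Part (ii):} We first find invariant events $A_n'$ with $\PP(A_n')\to0$ and $\PP(A'_{n(T_k)})\to1$. If $\mu=\infty$, they are supplied by Theorem \ref{thm mean}(ii). If $\mu<\infty$, we use the tests in (\ref{lower}), which are indicators and vanish outside $N\le n\le2m$. Take level $1/k$ at horizon $T_k$, where $T_k$ grows so fast that these ranges are disjoint and the rejection probability at $T_k$ exceeds $1-1/k$. Let $A_n'$ be the rejection region on each range, and empty elsewhere.

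It remains to make the events negligible under all other laws. Let $F_1,F_2,\ldots$ be $[0,1]$-valued functions, each of finitely many consecutive ratios $x_{i+1}/x_i$, whose expectations determine the law of a stationary sequence of ratios. Let $\bar F_{j,n}$ be the average of $F_j$ over the shifts available in $X_n$, or zero if there are none. The statistic
\[
\delta_n=\sum_{j\ge1}2^{-j}\big|\bar F_{j,n}-\E[F_j]\big|
\]
is invariant and tends to zero $\PP$-a.s. Choose $c_n\uparrow\infty$ with $c_n\delta_n\to0$ $\PP$-a.s., and put $A_n=A_n'\cap\{c_n\delta_n\le1\}$. Since $n(T)\to\infty$ a.s., we still have $\PP(A_{n(T_k)})\to1$.

Under a stationary ergodic law $\PP'$, the statistic $\delta_n$ converges a.s.\ to a constant. If the constant is positive, then $\PP'(c_n\delta_n\le1)\to0$. If it is zero, the ratios have the same law under $\PP'$ and $\PP$. Invariant events depend only on the ratios, so then $\PP'(A_n)=\PP(A_n)\to0$.\qed

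\end{document}
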